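\documentclass{amsart}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Pow}{Pow}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{The price of aggregation in sparsity tests for multivariate Hawkes processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lotz's sparsity test for a $K$-dimensional Hawkes process is computed from the sum of $n$ independent trajectories. We determine what any test can achieve after such an aggregation as $K\to\infty$. The network is a dense directed Erd\H{o}s--R\'enyi graph with weights of order $1/K$, and the kernel is exponential or gamma with integer shape. The baselines are constant in time, and are either equal or drawn uniformly from an interval. Only the graph is unknown, and the data are $m$ partial sums of equal size. If $m=o(K^2)$, no test for a given edge is asymptotically better than chance until $\ln n$ reaches $(1+o(1))\sqrt{\mathfrak c\,\Ent K\ln K}$, where $\Ent$ is the entropy of an edge. Beyond that point the parents of a given node can be recovered exactly, with probability tending to one. The constant $\mathfrak c$ is explicit: for the exponential kernel it is $24$ with equal baselines and $8$ with distinct ones. If $m\gg K^2$, then $n=m$ trajectories suffice for testing. For $m\sim\tau K^2$, $n\ge K^{10}$ and asymptotically equal baselines, we compute the limit of the optimal power off a critical curve. It is the power of a Gaussian shift test, and it jumps to one at the same threshold with $\Ent$ replaced by a conditional entropy.
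\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}
A multivariate Hawkes process describes $K$ streams of events which trigger one another. Its weighted adjacency matrix $\alpha$ records which stream acts on which, and the basic testing problem is to decide whether a coefficient $\alpha_{kl}$ vanishes. When the data are $n$ independent recordings on a short window, Lotz~\cite{Lotz} proposes to add them up first. The sum is a Hawkes process with the same kernel and a baseline $n$ times larger, which is the regime of Chen \& Hall~\cite{ChenHall}. For fixed $K$ and a non-singular information matrix, \cite{Lotz} derives the limit law of the likelihood ratio and shows that the resulting test is consistent. A simulation in that paper indicates that summing increases the variance of the estimator. We ask how large the cost of summing is as a function of $K$, for the best possible test, and how much of it is recovered by keeping several partial sums.

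The high-dimensional theory of Hawkes networks suggests a mild cost. Wang \textit{et al.}~\cite{Wang} test coefficients in large sparse networks. Mossel \& Sridhar~\cite{Mossel} and Linkerh\"agner \textit{et al.}~\cite{Link} recover bounded-degree graphs in polylogarithmic and logarithmic observation time. These works use one long trajectory. So do Delattre \& Fournier~\cite{DF}, who estimate the edge density in the random network that we adopt below.

After summation, however, most of the information lies in the mean intensity, which solves a linear equation. Learning a linear system from one trajectory can be badly conditioned in high dimension, see Qiu \textit{et al.}~\cite{Qiu} and Tsiamis \& Pappas~\cite{Tsiamis}. For a graph with adjacency matrix $A$ and baseline $\mu$, the mean intensity encodes the walk counts $\mu,A\mu,A^2\mu,\dots$ For $\mu=\one$, the \emph{exact} values of about $K$ of these vectors determine almost every graph (Liu \& Siemons~\cite{Liu}, and Luh \& O'Rourke~\cite{Luh} for directed graphs). These results give no sample size for the Hawkes problem, and we know of no earlier sharp threshold for it.

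\subsection{Contribution and organisation of the paper}
We take $\alpha=\rho A/K$, where $A$ has independent Bernoulli entries, and we give the statistician every parameter except $A$. The precise assumptions are in section~\ref{sec:model}. Our main result is Theorem~\ref{thm:main} in section~\ref{sec:main}. For the fully aggregated process, it shows that the best power for one edge jumps from the level of the test to $1$ at
\begin{equation}\label{eq:intro}
 n=\exp\Big((1+o(1))\sqrt{\mathfrak c\,\Ent\,K\ln K}\Big),
\end{equation}
with an explicit constant $\mathfrak c$. Without aggregation, $n\gg K^2$ is enough (Proposition~\ref{prop:poly}). The theorem also describes the passage from one situation to the other. Keeping $o(K^2)$ partial sums does not move the threshold. Keeping $\tau K^2$ of them amounts, under Assumption~\ref{ass:regime}, to observing each entry of $A$ in Gaussian noise, and $\Ent$ is then replaced in~\eqref{eq:intro} by the entropy which that observation leaves.

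We outline the argument for the exponential kernel. Write $n=K^{2d}$, with $d$ of order $\sqrt{K/\ln K}$. The data reveal the entries of $A^j\mu$ to precision about $K^{3j/2-d}$, and the part of these entries which cannot be predicted from shorter walks has size $K^{j/2}$. Step $j$ should therefore bring $(d-j)\ln K$ nats about each row of $A$. If the baselines are equal, the entries are integers and cannot bring more than $\frac j2\ln K$ nats. Summing over $j$ gives $\frac12d^2\ln K$ and $\frac16d^2\ln K$ respectively. Equating these with the entropy $\Ent K$ of a row gives $\mathfrak c=8$ and $\mathfrak c=24$.

The difficulty is to prove that these digits are not redundant, since they are linear measurements of $A$ along vectors which are built from $A$. We do so in section~\ref{sec:walk}, after some preparation in section~\ref{sec:prep}. Sections~\ref{sec:below} and~\ref{sec:above} treat the two sides of the threshold. Above it, a separate argument is needed to continue once the entropy of $A$ is nearly exhausted.

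Several ideas are borrowed. The collision estimate of Lemma~\ref{lem:fresh} is in the spirit of the inner-product extractor~\cite{CG} and of the leftover hash lemma~\cite{ILL}. The comparison of a hash length with a conditional entropy is that of Slepian \& Wolf~\cite{SW}. All-or-nothing transitions were established by Reeves \textit{et al.}~\cite{RXZ} and Niles-Weed \& Zadik~\cite{NZ}, for designs independent of the signal. Walk matrices have been studied modulo primes by Van Werde~\cite{VW} and Xiang~\cite{Xiang}, and the latter also reveals their columns one at a time.

\section{Model and assumptions}\label{sec:model}

\subsection{Setting and notation}
Fix $T,\beta>0$, $\rho,p\in(0,1)$ and an integer $\nu\ge1$, and let
\[
 \Phi(t)=\frac{\beta^\nu t^{\nu-1}}{(\nu-1)!}e^{-\beta t}.
\]
The values $\nu=1,2$ give the exponential and gamma kernels of~\cite{Lotz}. Let $\mu\in[1,2]^K$ and let $\alpha$ be a nonnegative $K\times K$ matrix. A sum $N$ of $s$ independent Hawkes trajectories on $[0,T]$ has intensity
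\[
 \lambda_t=s\mu+\alpha Z_t,\qquad Z_t=\int_{[0,t)}\Phi(t-u)\dif N_u ,
\]
and $M_t=N_t-\int_0^t\lambda_u\dif u$ is a martingale with orthogonal coordinates.

We write $\|\cdot\|$ for the Euclidean and operator norms, $A_k$ for the $k$-th row of a matrix $A$, $\one$ for the vector of ones, $\star$ for convolution, and $L=\ln K$. Constants $c,C>0$ do not depend on $K,n,m$ and may change from line to line. Limits are taken as $K\to\infty$, and w.h.p.\ means with probability tending to one.

\subsection{Observation scheme and assumptions}
The $n$ trajectories are split into $m$ groups of size $s=n/m$, and we observe the group sums $N^1,\dots,N^m$. Their joint law is denoted by $\Prob_\alpha$. The procedure of~\cite{Lotz} corresponds to $m=1$, and the raw data to $m=n$.

\begin{assumption}\label{ass:graph}
$\alpha=\rho A/K$, where the $K^2$ entries of $A$ are independent Bernoulli variables with parameter $p$.
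\end{assumption}

\begin{assumption}\label{ass:base}
The baseline $\mu$ is known to the statistician, and one of the following holds.
\begin{itemize}
\item[(i)] Equal baselines: $\mu=\one$. We then set $\mathfrak c=4(\nu+1)(\nu+2)$.
\item[(ii)] Distinct baselines: the $\mu_l$ are independent, independent of $A$, and uniform on $[1,1+\varsigma]$, where $\varsigma=\varsigma_K\in[1/K,1]$. We then set $\mathfrak c=4(\nu+1)$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{ass:regime}
\[
 \frac m{K^2}\to\tau\in[0,\infty),\qquad \frac{(\ln n)^2}{\mathfrak c\,K\ln K}\to\ell\in[0,\infty].
\]
If $\tau>0$, we also require $n\ge K^{10}$ and, for distinct baselines, $\varsigma\to0$.
\end{assumption}

\subsection{The testing problem}
Fix two nodes $k\ne l$. Let $\Prob_0$ and $\Prob_1$ be the laws of $(\mu,N^1,\dots,N^m)$ given $A_{kl}=0$ and given $A_{kl}=1$. For $\mathfrak a\in(0,1)$, let $\Pow(\mathfrak a)$ be the largest power of a level $\mathfrak a$ test of $\Prob_0$ against $\Prob_1$. A test which has level $\mathfrak a$ for every value of the other coefficients has level $\mathfrak a$ under $\Prob_0$. Hence $\Pow(\mathfrak a)$ bounds its power, averaged over the rest of the graph.

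The answer involves a scalar experiment. Let $\bar h$ solve $\bar h=1+\rho p\,\Phi\star\bar h$, and put
\begin{equation}\label{eq:gamma}
 \gamma=\tau\rho^2\int_0^T\frac{(\Phi^2\star\bar h)(t)}{\bar h(t)}\dif t .
\end{equation}
Let $Y_0=\sqrt\gamma B+\xi_0$, where $B$ is Bernoulli with parameter $p$ and $\xi_0$ is an independent standard normal variable. Define
\[
 \theta(y)=\Prob(B=1\mid Y_0=y),\qquad
 \Ent_\gamma=-\E\big[B\ln\theta(Y_0)+(1-B)\ln(1-\theta(Y_0))\big].
\]
Thus $\Ent:=\Ent_0=-p\ln p-(1-p)\ln(1-p)$, and $0<\Ent_\gamma<\Ent$ for $\gamma>0$.

\section{Main results}\label{sec:main}

\subsection{Two preliminary bounds}
We begin with two elementary statements about deterministic networks, both proved in the appendix. The first shows that testing an edge is easy when enough partial sums are kept.

\begin{proposition}\label{prop:poly}
Let $n\ge m\ge2$ and $\mu\in[1,2]^K$. There is a test of $A_{kl}=0$ against $A_{kl}=1$ whose error probability under $\Prob_{\rho A/K}$ is at most $CK^2/m$ for every $A\in\{0,1\}^{K\times K}$.
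\end{proposition}

The second concerns unknown weights, as in~\cite{Lotz}. It shows that the loss from aggregation is not special to random graphs.

\begin{proposition}\label{prop:every}
Let $\alpha\ge0$ have row and column sums at most $\rho$, and let $\mu\in[1,2]^K$. Fix a row $k$ and an integer $D\ge1$. For all but at most $D+1$ indices $l$, there is a matrix $\alpha'\ge0$ with $\alpha'_{kl}=0$, equal to $\alpha$ outside row $k$ and with the same row sums, such that
\[
 \KL(\Prob_\alpha\,\|\,\Prob_{\alpha'})\le Cn(C/D)^{2\nu D}+CmD\max_i\alpha_{ki}^2 .
\]
\end{proposition}

Suppose that $m=1$, that the weights are $O(1/K)$ and that $n,K\to\infty$. By Pinsker's inequality, at most $(1+o(1))\ln n/(2\nu\ln\ln n)$ coefficients in each row then admit a uniformly valid test whose power stays away from its level.

\subsection{Asymptotics of the optimal power}
Let $F$ be the standard normal distribution function.

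\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:graph} to~\ref{ass:regime} hold, and let $\mathfrak a\in(0,1)$.
\begin{itemize}
\item[(i)] If $\ell<\Ent_\gamma$, then $\Pow(\mathfrak a)\to F\big(F^{-1}(\mathfrak a)+\sqrt\gamma\big)$.
\item[(ii)] If $\ell>\Ent_\gamma$, there is an estimator $\hat A_k$ with $\Prob(\hat A_k=A_k)\to1$. In particular $\Pow(\mathfrak a)\to1$.
\end{itemize}
\end{theorem}

\begin{corollary}
Suppose that Assumptions~\ref{ass:graph} and~\ref{ass:base} hold and that $m=o(K^2)$, for instance $m=1$. For every $\varepsilon>0$,
\[
 \Pow(\mathfrak a)\to
 \begin{cases}
 \mathfrak a&\text{if }\ln n\le(1-\varepsilon)\sqrt{\mathfrak c\,\Ent K\ln K},\\
 1&\text{if }\ln n\ge(1+\varepsilon)\sqrt{\mathfrak c\,\Ent K\ln K}.
 \end{cases}
\]
\end{corollary}

The corollary is the case $\tau=0$ of the theorem, applied along subsequences.

\begin{remark}
The lower bound is not caused by a singular information matrix. With $\mu$ and $\Phi$ known, the information matrix of~\cite{Lotz} is non-singular exactly when the vectors $A^j\mu$ span $\R^K$. For $p=1/2$ and $\mu=\one$ this holds w.h.p.~\cite[Corollary 1.17]{Luh}. The lower bound also persists in any larger model which contains ours, for instance with unknown weights or baselines.
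\end{remark}

\begin{remark}
The estimator in (ii) is an exhaustive search, and we make no claim of computational efficiency. We do not treat the critical case $\ell=\Ent_\gamma$, nor the simultaneous recovery of all $K$ rows.
\end{remark}

\section{Preparation for the proofs}\label{sec:prep}

Let $G_0=1$ and $G_j(t)=\int_0^t\Phi^{\star j}$ for $j\ge1$, so that $G_{j+1}(T)\le G_j(T)\le(\beta T)^{\nu j}/(\nu j)!$. Define
\[
 g=\sum_{j\ge0}G_{j+1}\,\alpha^j\mu,\qquad h=\mu+\alpha g,\qquad
 \Psi=\sum_{j\ge0}\Phi^{\star(j+1)}\alpha^j,\qquad
 \|y\|_*=\sum_{j\ge0}|y\cdot\alpha^j\mu|\,G_{j+1}(T).
\]
The seminorm $\|y\|_*$ bounds both the supremum and the total variation of $y\cdot g$ on $[0,T]$. If $\alpha'\ge0$ is obtained by adding $y$ to row $k$ of $\alpha$, then
\begin{equation}\label{eq:llr}
 \ln\frac{\dif\Prob_{\alpha'}}{\dif\Prob_\alpha}
 =\sum_{i=1}^m\Big\{\int_0^T\ln(1+w^i)\dif N^i_k-\int_0^Tw^i\lambda^i_k\dif t\Big\},
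 \qquad w^i=\frac{y\cdot Z^i}{\lambda_k^i}.
\end{equation}
The decomposition in the next lemma is standard, see~\cite{JR,Lotz}. We need its bounds to be free of the dimension.

\begin{lemma}\label{lem:moments}
Let $\alpha\ge0$ have row and column sums at most $\rho$. For a sum of $s$ trajectories,
\[
 Z=sg+\tilde Z,\qquad\lambda=sh+\alpha\tilde Z,\qquad\tilde Z_t=\int_{[0,t)}\Psi(t-u)\dif M_u .
\]
For $\alpha'$ as in~\eqref{eq:llr},
\begin{equation}\label{eq:KL}
 \KL(\Prob_\alpha\,\|\,\Prob_{\alpha'})\le C\big(n\|y\|_*^2+m\|y\|^2\big).
\end{equation}
If moreover the entries of $\alpha$ are at most $1/K$, then for every integer $q\ge2$ and every $y\in\R^K$,
\begin{equation}\label{eq:mom}
 \E N_{l,T}^q+\E\lambda_{l,t}^q\le C_qs^q,\qquad \E|y\cdot\tilde Z_t|^q\le C_qs^{q/2}\|y\|^q .
\end{equation}
\end{lemma}

\begin{proof}
Iterating $Z=s\Phi\star\mu+\alpha\Phi\star Z+\Phi\star\dif M$ gives the decomposition. We have $\|\alpha\|\le\rho$, so $\|\Psi(t)\|\le C$, and also $1\le h_l\le C$. The isometry for $M$ gives $\E(y\cdot\tilde Z_t)^2\le Cs\|y\|^2$. Next, $\lambda\ln(\lambda/\lambda')-\lambda+\lambda'\le(\lambda-\lambda')^2/\lambda'$, and all intensities are at least $s$. The divergence is therefore at most $ms^{-1}\int_0^T\E(y\cdot Z_t)^2\dif t$, which gives~\eqref{eq:KL}.

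For one trajectory, $\lambda_{l,t}\le2+CK^{-1}\sum_iN_{i,t-}$. By H\"older's inequality, $f(t)=\max_l\E(1+N_{l,t})^q$ satisfies $f(t)\le1+C_q\int_0^tf$, after the usual localisation. Gronwall's lemma and Minkowski's inequality give the first bound in~\eqref{eq:mom}. The martingale $t'\mapsto\int_0^{t'}y^{\mathsf T}\Psi(t-u)\dif M_u$ has jumps at most $C\|y\|$, and its predictable variation has $L^q$ norm at most $C_qs\|y\|^2$. The Burkholder--Rosenthal inequality gives the second bound.
\end{proof}

From here to the end of section~\ref{sec:above}, Assumptions~\ref{ass:graph} to~\ref{ass:regime} are in force. By the dual form of the Neyman--Pearson lemma,
\begin{equation}\label{eq:NP}
 \Pow(\mathfrak a)=\min_{0\le t\le1/\mathfrak a}\Big\{t\mathfrak a+\int(\dif\Prob_1-t\dif\Prob_0)_+\Big\}.
\end{equation}
We may therefore change the law of $A$ by $o(1)$ in total variation. We condition every row to lie in
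\[
 \cT=\{a\in\{0,1\}^K:\ |a\cdot\one-pK|\le K^{2/3}\}.
\]
The rows remain independent. Their common law $\pi$ satisfies $\pi(a)=e^{-\Ent K+o(K)}$, uniformly on $\cT$. Call $A$ \emph{regular} if $\|A-p\one\one^{\mathsf T}\|\le C_0\sqrt K$. For a large enough constant $C_0$ this holds w.h.p.~\cite[Theorem 4.4.5]{Ver}.

\begin{lemma}\label{lem:perron}
If $A$ is regular, with spectral radius $r_A$, then $r_A\le K$ and, for all $j\ge1$,
\[
 \|A^j\mu-r_AA^{j-1}\mu\|\le K(C\sqrt K)^j .
\]
\end{lemma}

\begin{proof}
The row sums give $pK/2\le r_A\le K$. Let $z\ge0$ be a left eigenvector for $r_A$ with $z\cdot\one=1$. Then $r_Az_l\le1$ for each $l$, so $\|z\|\le C/\sqrt K$. Write $A=p\one\one^{\mathsf T}+\Delta$. For $y\perp z$ we have $0=z^{\mathsf T}Ay=p\,\one\cdot y+z^{\mathsf T}\Delta y$. Hence $|\one\cdot y|\le C\|y\|$ and $\|Ay\|\le C\sqrt K\|y\|$. The hyperplane $z^\perp$ is invariant under $A$ and contains $(A-r_A)\mu$, whose norm is at most $4K^{3/2}$.
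\end{proof}

The \emph{collision probability} of a discrete law is the sum of the squares of its atoms. The next inequality follows from the method of Hal\'asz~\cite{Halasz}.

\begin{lemma}\label{lem:halasz}
Let $X_1,\dots,X_r$ be independent integer-valued variables with collision probabilities at most $\chi\le1/4$. Every atom of $X_1+\dots+X_r$ is at most $C\chi/\sqrt r+2^{-r/2}$.
\end{lemma}

\begin{proof}
Fix $i$. On $\R/\mathbb Z$, let $\psi(t)=|\E e^{2\pi\mathrm itX_i}|^2$ and $\Omega_u=\{1-\psi\le u\}$. Parseval's identity gives $|\Omega_{1/2}|\le2\chi\le1/2$. The function $\sqrt{1-\psi}$ is subadditive, being proportional to the $L^2$ norm of $e^{2\pi\mathrm it(X_i-X_i')}-1$ for an independent copy $X_i'$. So for $u\le1/2$, the $\lfloor(2u)^{-1/2}\rfloor$-fold sumset of $\Omega_u$ lies in $\Omega_{1/2}$. Non-empty closed subsets of the circle satisfy $|\Omega+\Omega'|\ge\min(1,|\Omega|+|\Omega'|)$~\cite{Kneser}, hence $|\Omega_u|\le6\chi\sqrt u$. It follows that
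\[
 \int\psi^{r/2}\le2^{-r/2}+\int_{\Omega_{1/2}}e^{-r(1-\psi)/2}\le2^{-r/2}+C\chi/\sqrt r .
\]
Fourier inversion and H\"older's inequality conclude the proof.
\end{proof}

\section{The information carried by the walk counts}\label{sec:walk}

\subsection{Rounded walk counts}
Fix $\ell'\in(0,\infty)$, to be chosen later, and put
\[
 \kappa=\frac{\nu+1}2,\qquad V=K^{1+\nu/2},\qquad d=\Big\lfloor\frac1{2\kappa}\sqrt{\frac{\mathfrak c\,\ell'K}L}\Big\rfloor .
\]
We will often use that $L=o(d)$, $d^2=o(K)$, $dL=o(K)$ and $d^2L\asymp K$. Moreover
\begin{equation}\label{eq:nd}
 \frac{\ln\sqrt n}{\kappa dL}\to\sqrt{\ell/\ell'} .
\end{equation}
For $0\le j\le d$, define the mesh $R_j=V^jK^{-\kappa d}$ for distinct baselines, and $R_j=\max(1,V^jK^{-\kappa d})$ for equal baselines. Call $j$ \emph{exact} if the baselines are equal and $R_j=1$. We have $R_j\le R_{j+1}\le VR_j$, and $R_{j+1}=VR_j$ unless $j$ is exact. Set
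\[
 b_j=\ln\frac{K^{j/2}}{R_j}=
 \begin{cases}
 \kappa(d-j)L&\text{(distinct baselines)},\\
 \min\{j/2,\kappa(d-j)\}L&\text{(equal baselines)},
 \end{cases}
 \qquad I_j=b_1+\dots+b_j .
\]
Summation gives $I_d\sim\kappa d^2L/2$ in the first case and $I_d\sim\kappa d^2L/(4\kappa+2)$ in the second. By the definition of $\mathfrak c$, in both cases
\begin{equation}\label{eq:area}
 I_d=\ell'K+o(K).
\end{equation}

Let $\omega_0,\dots,\omega_d$ be independent and uniform on $[0,1)$, and independent of everything else. Define the rounding $[y]_j=R_j\lfloor y/R_j+\omega_j\rfloor$ and, coordinate by coordinate,
\[
 v_0=[\mu]_0,\qquad v_j=[Av_{j-1}]_j .
\]
If $j$ is exact, then $v_j=A^j\one$. Since $2K\le V$, induction gives in all cases
\begin{equation}\label{eq:round}
 \|v_j-A^j\mu\|_\infty\le2R_j .
\end{equation}
We condition on $\omega$ everywhere except in Lemma~\ref{lem:fit}. All estimates are uniform in $\omega$.

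Let $\cG_j=\sigma(v_0,\dots,v_j)$, with $\cG_{-1}$ trivial. The candidates for row $l$ after step $j$ form the set
\[
 S_{j,l}=\{a\in\cT:\ [a\cdot v_{i-1}]_i=v_{i,l}\text{ for }1\le i\le j\}.
\]
It contains $A_l$, and
\begin{equation}\label{eq:list}
 a\in S_{j,l}\quad\Longrightarrow\quad|(a-A_l)\cdot v_i|<R_{i+1}\quad\text{for all }i<j .
\end{equation}
An event which prescribes $v_0,\dots,v_j$ is an intersection of separate conditions on each $\mu_l$ and each $A_l$. Consequently, \emph{given $\cG_j$, the rows of $A$ are independent, they are independent of $\mu$, and $A_l$ has law $\pi(\cdot\mid S_{j,l})$.} In particular the coordinates of $v_j$ are independent given $\cG_{j-1}$.

Let $\chi_{j,l}$ be the collision probability of $v_{j,l}$ given $\cG_{j-1}$. For $j\ge1$, let
\[
 q_{j,l}=\pi(S_{j,l})/\pi(S_{j-1,l}).
\]
This is the conditional probability of the value actually taken by $v_{j,l}$, so $\E[q_{j,l}\mid\cG_{j-1}]=\chi_{j,l}$.

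\subsection{The information revealed at each step}
The next two lemmas show that step $j$ reveals $b_j+O(d)$ nats about each row, as long as a fixed fraction of its entropy remains.

\begin{lemma}\label{lem:leak}
W.h.p., $q_{j,l}\ge e^{-b_j-Cd}$ for all $1\le j\le d$ and all $l$. In particular $\pi(S_{j,l})\ge e^{-I_j-o(K)}$.
\end{lemma}

\begin{proof}
Let $A$ be regular, $a\in S_{j-1,l}$ and $x=a-A_l$. For $j\ge2$, Lemma~\ref{lem:perron}, \eqref{eq:round}, \eqref{eq:list} and $R_i\le K^{i/2}$ give
\[
 |x\cdot v_{j-1}|\le r_A|x\cdot v_{j-2}|+K\|v_{j-1}-r_Av_{j-2}\|_\infty\le K^2(C\sqrt K)^j .
\]
The same bound is clear for $j=1$. So when $A$ is regular, the law of $v_{j,l}$ given $\cG_{j-1}$ has at most $K^2C^je^{b_j}$ atoms. The probability that $A$ is regular and $q_{j,l}<K^{-4}C^{-j}e^{-b_j}$ is thus at most $K^{-2}$. There are only $Kd=o(K^2)$ pairs $(j,l)$.
\end{proof}

\begin{lemma}\label{lem:fresh}
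Let $\varepsilon>0$, and let $1\le J\le d$ satisfy $I_J\le(\Ent-\varepsilon)K$. For some constant $C_\varepsilon$, the event
\[
 \mathcal E=\{q_{j,l}\le e^{-b_j+C_\varepsilon d}\text{ for all }1\le j\le J\text{ and all }l\}
\]
holds w.h.p.
\end{lemma}

\begin{proof}
Constants in this proof may depend on $\varepsilon$. Choose $\delta>0$ so that every Hamming ball of radius $\delta K$ has $\pi$-mass at most $e^{-(\Ent-\varepsilon/4)K}$. Let $j_0=0$ for distinct baselines and $j_0=1$ for equal ones. Write $\bar\chi_j=K^{-1}\sum_l\chi_{j,l}$. Let $E_{j_0-1}$ be the sure event, and for $j\ge j_0$ put
\[
 E_j=\Big\{\min_l\pi(S_{j,l})\ge e^{-(\Ent-\varepsilon/2)K},\ \max_{j_0\le i\le j}\bar\chi_i\le\delta/8\Big\}\in\cG_j,
 \qquad\Gamma_j=\E[\bar\chi_j;E_{j-1}].
\]
Then $\Gamma_{j+1}=K^{-1}\sum_l\E[q_{j+1,l};E_j]$. On $E_j$, \eqref{eq:list} gives
\[
 q_{j+1,l}\le e^{-\varepsilon K/4}+\sum_{a:\ \|a-A_l\|_1>\delta K}\pi(a\mid S_{j,l})\,\one\{|(a-A_l)\cdot v_j|<R_{j+1}\}.
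\]

We bound the expectation of the sum on the larger event $E_{j-1}\cap\{\bar\chi_j\le\delta/8\}$, which belongs to $\cG_{j-1}$. Condition on $\cG_{j-1}$ and $A_l$. This determines $S_{j,l}$, while the $v_{j,i}$ with $i\ne l$ remain independent with unchanged laws. At most $\delta K/2$ indices $i$ have $\chi_{j,i}>2\bar\chi_j/\delta$. So for each $a$ in the sum, at least $\delta K/3$ indices $i\ne l$ satisfy both $a_i\ne A_{li}$ and $\chi_{j,i}\le2\bar\chi_j/\delta\le1/4$. Apply Lemma~\ref{lem:halasz} to the corresponding variables $\pm v_{j,i}/R_j$. The indicator then has conditional expectation at most
\[
 3\frac{R_{j+1}}{R_j}\Big(\frac{C\bar\chi_j}{\sqrt K}+2^{-\delta K/6}\Big).
\]
Since $R_{j+1}/(R_j\sqrt K)=e^{b_j-b_{j+1}}$, we obtain
\[
 \Gamma_{j+1}\le Ce^{b_j-b_{j+1}}\Gamma_j+e^{-cK}.
\]
For distinct baselines, $\Gamma_0\le R_0/\varsigma\le Ke^{-b_0}$. For equal baselines, $v_{1,l}$ is a conditioned binomial variable and $\Gamma_1\le C/\sqrt K=Ce^{-b_1}$. As $\max_jb_j=o(K)$, induction yields
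\begin{equation}\label{eq:Gamma}
 \Gamma_j\le K^{1-j_0}C^{j+1}e^{-b_j}.
\end{equation}

Let $J'$ be the largest $j\le J$ with $(d-j)L\ge C'd$, where $C'$ is a large constant. We have $e^{-b_j}\le K^{-(d-j)}$ for distinct baselines, and $e^{-b_j}\le K^{-j/2}+K^{-(d-j)}$ for equal ones. Hence $\sum_{j_0\le j\le J'}\Gamma_j\to0$. By Lemma~\ref{lem:leak}, w.h.p.\ the first condition in $E_j$ holds for all $j\le J$. Considering the first $j$ at which $E_j$ fails, we get
\[
 \Prob(E_{J'}^c)\le o(1)+\frac8\delta\sum_{j_0\le j\le J'}\Gamma_j\to0 .
\]
By Markov's inequality, $\Prob(E_{j-1},\,q_{j,l}>K^3\Gamma_j)\le K^{-2}$. A union bound and~\eqref{eq:Gamma} prove the claim for $j\le J'$. For $J'<j\le J$ it is trivial, because $b_j\le\kappa C'd$.
\end{proof}

It follows that a wrong candidate rarely survives. We will need this for several candidates at once.

\begin{lemma}\label{lem:hash}
In the setting of Lemma~\ref{lem:fresh}, fix $r\ge1$. Let $D\subset\{1,\dots,K\}$, and let $x_1,\dots,x_r\in\{-1,0,1\}^K$ have linearly independent restrictions to $D^c$. Then, uniformly in these choices,
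\[
 \Prob\big(\mathcal E,\ |x_i\cdot v_j|<R_{j+1}\text{ for all }i\le r,\ j<J\ \big|\ (A_l)_{l\in D}\big)\le e^{-rI_J+o(K)}.
\]
In particular, for every $k$ and every $a\ne A_k$,
\begin{equation}\label{eq:hash}
 \Prob(\mathcal E,\ a\in S_{J,k}\mid A_k)\le e^{-I_J+o(K)} .
\end{equation}
\end{lemma}

\begin{proof}
Choose a set $D'\subset D^c$ of $r$ coordinates on which the $x_i$ form an invertible matrix. For $1\le j<J$, condition on $\cG_{j-1}$, on the rows in $D$, and on $(v_{j,l})_{l\notin D'}$. Each $x_i\cdot v_j\in R_j\mathbb Z$ has at most $3V$ admissible values, so $(v_{j,l})_{l\in D'}$ has at most $(3V)^r$. The probability that it takes one of them while $q_{j,l}\le e^{-b_j+C_\varepsilon d}$ for all $l\in D'$ is at most $(3Ve^{-b_j+C_\varepsilon d})^r$. Multiply over $j$, and use that $b_J$, $dL$ and $d^2$ are $o(K)$.

For~\eqref{eq:hash}, take $D=\{k\}$ and $x_1=a-A_k$. If $x_1$ is supported on $\{k\}$, then $|x_1\cdot v_0|=v_{0,k}\ge R_1$, and $a\notin S_{J,k}$ by~\eqref{eq:list}.
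\end{proof}

\section{Proof of the limit below the threshold}\label{sec:below}

\subsection{Technical results}
Fix the row $k$. For $a\in\cT$ we always write $x=a-A_k$. We denote by $\mathcal L(a)$ the log-likelihood ratio~\eqref{eq:llr} for $y=\rho x/K$. We first check that the candidates in $S_{d,k}$ produce almost the same mean intensity.

\begin{lemma}\label{lem:close}
If $A$ is regular, then $\|x\|_*\le K^{-\kappa d+o(d)}$ uniformly over $a\in S_{d,k}$.
\end{lemma}

\begin{proof}
Let $c_j=x\cdot\alpha^j\mu$, and first let $j<d$. If $j+1$ is exact, then $x\cdot A^j\mu$ is an integer, and it vanishes by~\eqref{eq:list}. Otherwise~\eqref{eq:round} and~\eqref{eq:list} give $|x\cdot A^j\mu|\le3KV^{j+1}K^{-\kappa d}$. In both cases $|c_j|\le K^{\nu j/2-\kappa d+O(1)}$.

Lemma~\ref{lem:perron} gives $|c_j|\le|c_{j-1}|+K^{3/2}(C/\sqrt K)^j$. Hence $|c_j|\le C^dK^{-d/2}=C^dK^{\nu d/2-\kappa d}$ for all $j\ge d$. Finally, $(\beta T\sqrt K)^{\nu j}/(\nu j)!$ increases for $j\le d$, and at $j=d$ it is at most $(C\sqrt K/d)^{\nu d}=K^{o(d)}$. Summing $|c_j|(\beta T)^{\nu j}/(\nu j)!$ over $j$ proves the lemma.
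\end{proof}

What still separates such candidates is the fluctuation of the partial sums around their mean. It acts as a Gaussian observation of the row.

\begin{lemma}\label{lem:gauss}
Let $\tau>0$. There are a statistic $\hat Y\in\R^K$ and, on an extended probability space, a standard Gaussian vector $\xi$ independent of $(A,\mu)$, such that the following hold with $Y=\sqrt\gamma A_k+\xi$.
\begin{itemize}
\item[(i)] $\|\hat Y-Y\|=o_\Prob(\sqrt K)$.
\item[(ii)] $\mathcal L(a)=\sqrt\gamma\,x\cdot\xi-\frac\gamma2\|x\|^2+o_\Prob(K)$, uniformly over the $a\in\cT$ with $\|x\|_*\le n^{-1/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
We work given $\mu$ and a regular $A$, and all estimates are uniform in them. Note that $m\asymp K^2$ and $s\ge cK^8$. Let $P$ be the orthogonal projection on $\one^\perp$, and put
\[
 W=\frac\rho K\sum_{i=1}^m\int_0^T\frac{\tilde Z^i}{s\bar h}\dif M^i_k,\qquad
 Q=\frac{\rho^2}{K^2}\sum_{i=1}^mX_i,\qquad
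 X_i=\int_0^T\frac{\tilde Z^i(\tilde Z^i)^{\mathsf T}}{s\bar h}\dif t .
\]

\emph{Step 1: the limit of $Q$.} Since $\|\alpha-\rho p(\mathrm{Id}-P)\|\to0$, the matrix $\Psi(t)$ is uniformly within $o(1)$ of $\Phi(t)P+\psi(t)(\mathrm{Id}-P)$, for a bounded scalar function $\psi$. The row sums of $\alpha$ tend to $\rho p$ and the $\mu_l$ tend to $1$, uniformly, so $\max_l\sup_t|h_l-\bar h|\to0$. Now
\[
 s^{-1}\E\tilde Z_t\tilde Z_t^{\mathsf T}=\int_0^t\Psi(t-u)\operatorname{diag}(h(u))\Psi(t-u)^{\mathsf T}\dif u .
\]
With~\eqref{eq:gamma}, this gives $\|\E Q\|\le C$ and $\|P\,\E Q-\gamma P\|\to0$.

Let $\Delta_i=X_i-\E X_i$. By~\eqref{eq:mom}, $\E\tr\Delta_1^4\le16\,\E(\tr X_1)^4\le CK^4$ and
\[
 \|\E\Delta_1^2\|\le\sup_{\|z\|=1}\E[\tr(X_1)\,z^{\mathsf T}X_1z]\le CK .
\]
Expanding the fourth power, and using $\tr(\Delta_1\Delta_2\Delta_1\Delta_2)\le\tr(\Delta_1^2\Delta_2^2)$, we find
\[
 \E\tr\Big(\sum_i\Delta_i\Big)^4\le m\,\E\tr\Delta_1^4+3m^2\tr\big[(\E\Delta_1^2)^2\big]\le CK^7 .
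\]
Hence $\E\|Q-\E Q\|^4\le C/K$, and
\begin{equation}\label{eq:Q}
 \|Q\|=O_\Prob(1),\qquad\|PQ-\gamma P\|=o_\Prob(1).
\end{equation}

\emph{Step 2: the coupling.} By~\eqref{eq:mom}, $\lambda_{k,t}/s\to\bar h(t)$ in every $L^q$, uniformly in $t$. It follows that $\|\operatorname{Cov}W-\E Q\|\to0$, so the covariance of $PW$ is $\gamma P+o(1)$ in operator norm. By the Burkholder--Rosenthal inequality and~\eqref{eq:mom}, each coordinate of $\int\tilde Z^i\dif M^i_k/(s\bar h)$ has a bounded fourth moment.

We use the following consequence of Bonis~\cite[Theorem 1]{Bonis}. If $\zeta_1,\dots,\zeta_m$ are i.i.d.\ centred vectors with identity covariance in dimension at most $K$, then $m^{-1/2}\sum_i\zeta_i$ is within quadratic Wasserstein distance $CK^{1/4}(\E\|\zeta_1\|^4/m)^{1/2}$ of the standard Gaussian law, with $C$ absolute. For $PW$, standardised in $\one^\perp$, we have $\E\|\zeta_1\|^4\le CK^2$ and the bound is $O(K^{1/4})$. We can therefore couple the data with a standard Gaussian vector $\xi\in\R^K$ so that
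\begin{equation}\label{eq:W}
 \|PW-\sqrt\gamma\,\xi\|=o_\Prob(\sqrt K).
\end{equation}
When $A$ is not regular, draw $\xi$ independently. The law of $\xi$ given $(A,\mu)$ is then always the same, so $\xi$ is independent of $(A,\mu)$.

\emph{Step 3: proof of (i).} Let $Z$, $\tilde Z$ and $M$ without superscript refer to the sum of all $n$ trajectories. Define
\[
 \hat W=\frac\rho K\sum_i\int_0^T\frac{Z^i-Z/m}{s\bar h}\dif N^i_k,\qquad
 \hat Y=\gamma^{-1/2}P\hat W+\sqrt\gamma\,p\one .
\]
The integrands sum to zero over $i$, so $\dif N^i_k$ may be replaced by $\dif N^i_k-sh_k\dif t=\dif M^i_k+\alpha_k\cdot\tilde Z^i\dif t$. This gives
\[
 \hat W=W+QA_k-\frac\rho K\int_0^T\frac{\tilde Z}{n\bar h}\big(\dif M_k+\alpha_k\cdot\tilde Z\dif t\big).
\]
The coordinates of the last term are $O(1/K)$ in $L^2$. Since $\|PA_k+p\one-A_k\|=o(\sqrt K)$, assertion (i) follows from~\eqref{eq:Q} and~\eqref{eq:W}.

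\emph{Step 4: proof of (ii).} In~\eqref{eq:llr}, write $w^i=w_1^i+w_2^i$ with $w_1^i=y\cdot\tilde Z^i/\lambda_k^i$ and $w_2^i=s\,y\cdot g/\lambda_k^i$. Then $|w_2^i|\le n^{-1/2}$, and $|w^i|\le\bar w^i:=\|\tilde Z^i\|/s+s^{-1/2}$. The bound $\bar w^i$ does not depend on $a$, and
\[
 \E\sum_i\int(\bar w^i)^3\dif N^i_k\le CmK^{3/2}s^{-1/2}\to0 .
\]
Taylor's formula thus gives, uniformly in $a$,
\[
 \mathcal L(a)=\sum_i\int w^i\dif M^i_k-\frac12\sum_i\int(w^i)^2\dif N^i_k+o_\Prob(1).
\]

We first treat $w_2$. We have $\sum_i\int(w_2^i)^2\dif N_k^i\le n^{-1}\sum_iN^i_{k,T}=O_\Prob(1)$. The martingale $\sum_i\int s\dif M_k^i/\lambda_k^i$ has supremum $O_\Prob(\sqrt n)$, and $y\cdot g$ has total variation at most $n^{-1/2}$. Integration by parts gives $\sum_i\int w_2^i\dif M_k^i=O_\Prob(1)$, uniformly in $a$.

For $w_1$, we have $\sum_i\int w_1^i\dif M_k^i=x\cdot W'$, where $W'$ is defined as $W$ with $\lambda_k^i$ in place of $s\bar h$. The isometry gives $\E\|W'-W\|^2=o(K)$. Similarly $\sum_i\int(w_1^i)^2\dif N_k^i=x^{\mathsf T}Q'x$, where $Q'$ is defined as $Q$ with $\dif N_k^i/(\lambda_k^i)^2$ in place of $\dif t/(s\bar h)$. By~\eqref{eq:mom}, replacing this measure by $\dif t/(sh_k)$ changes each entry by $O(s^{-1/2})$ in $L^1$. As $h_k/\bar h\to1$ uniformly, $\|Q'-Q\|=o_\Prob(1)$. The cross term between $w_1$ and $w_2$ is $O_\Prob(\sqrt K)$ by the Cauchy--Schwarz inequality.

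We have shown that $\mathcal L(a)=x\cdot W-\frac12x^{\mathsf T}Qx+o_\Prob(K)$. Since $a,A_k\in\cT$, we have $\|x-Px\|\le2K^{1/6}$. Also $\|W\|=O_\Prob(\sqrt K)$. Now~\eqref{eq:Q} and~\eqref{eq:W} give (ii).
\end{proof}

For $\tau=0$, set $Y=\hat Y=0$; in this case $\theta\equiv p$. In both cases, let $\pi_Y$ be the law of $A_k$ given $Y$. It is the product of Bernoulli laws with mean vector $\theta(Y)=(\theta(Y_l))_l$, conditioned on $\cT$. By Markov's inequality, this product gives mass at least $1/2$ to $\cT$ w.h.p. The law of large numbers then yields
\begin{equation}\label{eq:aep}
 \pi_Y(A_k)=e^{-\Ent_\gamma K+o_\Prob(K)} .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}(i)}
Choose $\ell<\ell'<\Ent_\gamma$ and write $S=S_{d,k}$. By~\eqref{eq:area}, Lemmas~\ref{lem:fresh} and~\ref{lem:hash} apply with $J=d$. By~\eqref{eq:nd} and Lemma~\ref{lem:close}, w.h.p.\ $\|x\|_*\le n^{-1/2}$ for all $a\in S$.

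Let $\mathcal H$ be generated by the data, $\mu$, $\cG_d$ and all rows of $A$ except $A_k$. The law of $A_k$ given $\mathcal H$ is
\[
 \Pi(a)\ \propto\ \pi(a)\,\one\{a\in S\}\,e^{\mathcal L(a)} .
\]
Fix $\eta>0$ and let
\[
 \mathcal B=\{a:\ (a-\theta(Y))\cdot(A_k-\theta(Y))\ge\eta K\}.
\]
We claim that
\begin{equation}\label{eq:transfer}
 \Pi(\mathcal B)\le e^{o_\Prob(K)}\,\frac{\pi_Y(\mathcal B\cap S)}{\pi_Y(S)} .
\end{equation}
For $\tau>0$ this follows from Lemma~\ref{lem:gauss}(ii), because $\pi_Y(a)\propto\pi(a)\exp(\sqrt\gamma\,x\cdot\xi-\gamma\|x\|^2/2)$.

For $\tau=0$ we use the standard bounds on the numerator and denominator of a posterior, as in~\cite{GGV}. Given $\mu$ and a regular $A$, we have $\E e^{\mathcal L(a)}\le1$, so~\eqref{eq:KL} gives $\E|\mathcal L(a)|\le C(1+m/K)=o(K)$ for $a\in S$. By Markov's inequality, $\sum_{\mathcal B\cap S}\pi e^{\mathcal L}\le K\pi(\mathcal B\cap S)$ w.h.p. By Jensen's inequality, $\sum_S\pi e^{\mathcal L}\ge\pi(S)e^{-o_\Prob(K)}$. This proves~\eqref{eq:transfer}.

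We now bound the ratio in~\eqref{eq:transfer}. The quantity $\pi_Y(S)/\pi(S)$ is the density of the law of $Y$ given $\cG_d$ with respect to its unconditional law, evaluated at $Y$. It is therefore below $1/K$ with probability at most $1/K$. By Lemma~\ref{lem:leak}, w.h.p.
\[
 \pi_Y(S)\ge e^{-\ell'K-o(K)} .
\]
Hoeffding's inequality gives $\pi_Y(\mathcal B)\le2e^{-2\eta^2K}$ w.h.p. Since $\xi$ is independent of $(A,\mu)$, the bound~\eqref{eq:hash} also holds given $(A_k,Y)$. With Markov's inequality and~\eqref{eq:aep}, we get
\[
 \pi_Y(\mathcal B\cap S)\le e^{-\Ent_\gamma K+o_\Prob(K)}+e^{-(\ell'+2\eta^2)K+o_\Prob(K)} .
\]
As $\ell'<\Ent_\gamma$, we conclude that $\Pi(\mathcal B)\to0$ in probability.

Let $\bar a=\E[A_k\mid\mathcal H]$. Then $(\bar a-\theta(Y))\cdot(A_k-\theta(Y))\le\eta K+K\Pi(\mathcal B)$. The function $\theta$ is bounded and Lipschitz, so replacing $Y$ by $\hat Y$ costs $o(K)$ in expectation. Since $\hat Y$ is $\mathcal H$-measurable and $\eta$ is arbitrary,
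\[
 \E\|\bar a-\theta(\hat Y)\|^2=\E\big[(\bar a-\theta(\hat Y))\cdot(A_k-\theta(\hat Y))\big]=o(K).
\]
Let $\vartheta_l=\Prob(A_{kl}=1\mid\mu,N^1,\dots,N^m)$. By Jensen's inequality and Lemma~\ref{lem:gauss}(i),
\[
 \frac1K\sum_l\E\big(\vartheta_l-\theta(Y_l)\big)^2\to0 .
\]
By symmetry, all the $\vartheta_l$ with $l\ne k$ have the same law, so this law converges to that of $\theta(Y_0)$. The integral in~\eqref{eq:NP} equals $\E\big(\vartheta_l/p-t(1-\vartheta_l)/(1-p)\big)_++o(1)$, uniformly in $t\le1/\mathfrak a$. Hence $\Pow(\mathfrak a)$ converges to the optimal power for $\mathcal N(0,1)$ against $\mathcal N(\sqrt\gamma,1)$, which is $F(F^{-1}(\mathfrak a)+\sqrt\gamma)$.\qed

\section{Proof of exact recovery above the threshold}\label{sec:above}

\subsection{Technical results}
In this section $N$, $Z$ and $M$ refer to the sum of all $n$ trajectories. The rows which fit the observed counts form the set
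\[
 \mathcal C=\Big\{a\in\cT:\ \int_0^T\Big(N_{k,t}-n\mu_kt-\frac\rho K\,a\cdot\int_0^tZ_u\dif u\Big)^2\dif t\le K^2n\Big\}.
\]

\begin{lemma}\label{lem:fit}
If $\ell'<\ell$, then $A_k\in\mathcal C\subset S_{d,k}$ w.h.p., where the probability includes $\omega$.
\end{lemma}

\begin{proof}
Let $f(t)=\int_0^tx\cdot g$. The residual in the definition of $\mathcal C$ equals
\[
 M_{k,t}-\frac\rho K\,x\cdot\int_0^t\tilde Z_u\dif u-\frac{n\rho}Kf(t).
\]
By Lemma~\ref{lem:moments}, the first two terms have $L^2[0,T]$ norm $O_\Prob(\sqrt n)$, uniformly in $a$. So w.h.p.\ $A_k\in\mathcal C$, and every $a\in\mathcal C$ satisfies $\|f\|_{L^2}\le CK^2/\sqrt n$. By~\eqref{eq:nd}, this is at most $\zeta:=K^{-(1+\eta)\kappa d}$ for some $\eta>0$.

We turn this into a bound on $c_j=x\cdot\alpha^j\mu$. We have $f(0)=f'(0)=0$ and
\begin{equation}\label{eq:series}
 e^{\beta t}f''(t)=\beta\sum_{j\ge0}c_j\frac{(\beta t)^{\nu j+\nu-1}}{(\nu j+\nu-1)!},\qquad|c_j|\le2K .
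\end{equation}
Thus $f$ is entire and $|f^{(i)}(0)|\le KC^i$. Its Taylor polynomial of degree $D=\lceil C_1d\rceil$ approximates it on $[0,T]$ within $KC^D/D!=K^{-(1/2-o(1))D}$, which is at most $\zeta$ for a large constant $C_1>\nu$. The coefficients of a polynomial of degree $D$ are at most $C^D$ times its $L^2[0,T]$ norm, as one sees by expanding it in Legendre polynomials. Hence $|f^{(i)}(0)|\le C^di!\,\zeta$ for $i\le D$.

Leibniz's rule in~\eqref{eq:series} now gives $|c_j|\le C^d(\nu j+\nu+1)!\,\zeta$ for $j\le d$. Since $\nu d+\nu+1\le\sqrt K$, for large $K$ we get
\[
 |x\cdot A^j\mu|\le C^dV^j\zeta<V^jK^{-\kappa d}\le R_j\qquad(j\le d).
\]

Let $j<d$. If $j$ is exact, the integer $x\cdot v_j$ vanishes. Otherwise~\eqref{eq:round} gives $|x\cdot v_j|\le3KR_j\le3K^{-1/2}R_{j+1}$. So $[a\cdot v_j]_{j+1}=[A_k\cdot v_j]_{j+1}$ for all $a\in\mathcal C$, unless $A_k\cdot v_j/R_{j+1}+\omega_{j+1}$ is within $3K^{-1/2}$ of an integer. The variable $\omega_{j+1}$ is independent of $A_k\cdot v_j$. The probability that this happens for some $j<d$ is thus at most $6d/\sqrt K\to0$.
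\end{proof}

Lemma~\ref{lem:hash} only applies while $I_J\le(\Ent-\varepsilon)K$, which leaves about $e^{\varepsilon K}$ candidates. When $\tau=0$, these must be removed by the later walk counts.

\begin{lemma}\label{lem:end}
If $\ell'>\Ent$, then $\pi(S_{d,k})<2\pi(A_k)$ w.h.p.
\end{lemma}

\begin{proof}
In this proof $k$ ranges over all rows. Call $k$ \emph{undecided} if $\pi(S_{d,k})\ge2\pi(A_k)$. By symmetry, it suffices to show for each $\delta\in(0,1/2)$ that w.h.p.\ fewer than $2\delta K$ rows are undecided.

Put $\bar p=\max(p,1-p)$. Take $0<\varepsilon\le\frac12\min\{\Ent,\delta\ln(1/\bar p)\}$, to be reduced at the end. Let $J$ be the largest index with $I_J\le(\Ent-\varepsilon)K$, so that $I_J=(\Ent-\varepsilon)K+o(K)$. Both $I_J$ and $I_d-I_J$ are of order $K$, and each $b_j$ is at most $\kappa dL$. Hence
\begin{equation}\label{eq:room}
 d-J\ge c_0d,\qquad b_J\ge c_0dL ,
\end{equation}
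for some $c_0>0$ which does not depend on $\varepsilon$ or $\delta$. Let $\mathcal E$ be the event of Lemma~\ref{lem:fresh}.

\emph{Step 1: wrong candidates differ from the truth on every large set.} For $U\subset\{1,\dots,K\}$, call row $k$ \emph{$U$-ambiguous} if some $a\in S_{J,k}\setminus\{A_k\}$ agrees with $A_k$ on $U\setminus\{k\}$. We claim that w.h.p., for every $U$ with $|U|\ge\delta K$, fewer than $\lceil\sqrt K\rceil$ rows are $U$-ambiguous.

Choose $\delta_0>0$ so that Hamming balls of radius $\delta_0K$ have at most $e^{\Ent K/4}$ points. By~\eqref{eq:hash} and a union bound, w.h.p.\ each $a\in S_{J,k}\setminus\{A_k\}$ differs from $A_k$ in more than $\delta_0K$ places, for all $k$. Assume this, and assume that $A$ is regular.

Let $D$ be a set of $\lceil\sqrt K\rceil$ rows which are $U$-ambiguous, with corresponding differences $x_k$, and fix an integer $r$. Suppose that the restrictions of the $x_k$ to $D^c$ have rank less than $r$. They then take at most $3^r$ values, so at least $3^{-r}\sqrt K$ rows share one restriction, which has at least $\delta_0K/2$ non-zero entries. A non-zero entry of $x_k$ determines the same entry of $A_k$. So $A-p\one\one^{\mathsf T}$ has a submatrix with identical rows and norm at least $cK^{3/4}$, which contradicts regularity. Hence $r$ of the restrictions are linearly independent.

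There are at most $2^K$ choices of $U$, and $e^{o(K)}$ choices of $D$ and of the $r$ rows. Given $A_k$, at most $e^{\Ent K+o(K)}\bar p^{\,\delta K}$ elements of $\cT$ agree with it on $U\setminus\{k\}$. By Lemma~\ref{lem:hash}, the claim fails with probability at most
\[
 o(1)+2^K\exp\big(-r(\delta\ln(1/\bar p)-\varepsilon)K+o(K)\big),
\]
which tends to zero when $r$ is large enough.

\emph{Step 2: undecided rows keep producing information.} Let
\[
 u_j=b_J-C_\varepsilon d-(j-J)\ln(2K^4V),\qquad U_j=\{l:\ q_{j,l}\le e^{-u_j}\}.
\]
By~\eqref{eq:room}, there is $c_1>0$, independent of $\varepsilon$ and $\delta$, such that for large $K$ we have $J_1:=J+\lfloor c_1d\rfloor\le d$ and $u_j\ge c_0dL/2$ for $J\le j\le J_1$. On $\mathcal E$, the set $U_J$ contains all indices.

Let $S'_{j+1,k}$ be the set of $a\in S_{j+1,k}$ which differ from $A_k$ somewhere on $U_j\setminus\{k\}$. Condition on $\cG_{j-1}$ and $A_k$, which determines $S_{j,k}$. Take $a\in S_{j,k}$ and $l\ne k$ with $a_l\ne A_{kl}$. Given the other coordinates of $v_j$, the condition $a\in S_{j+1,k}$ leaves at most $3V$ values for $v_{j,l}$. So the probability that $a\in S_{j+1,k}$ and $l\in U_j$ is at most $3Ve^{-u_j}$. Summing over $l$ and $a$ gives $\E[\pi(S'_{j+1,k})/\pi(S_{j,k})]\le3KVe^{-u_j}$. Hence, w.h.p.,
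\begin{equation}\label{eq:Sprime}
 \pi(S'_{j+1,k})\le K^4Ve^{-u_j}\pi(S_{j,k})\qquad\text{for all $k$ and all }J\le j<J_1 .
\end{equation}

If $k$ is not $U_j$-ambiguous, then $S_{j+1,k}=\{A_k\}\cup S'_{j+1,k}$. If $k$ is also undecided, then $\pi(S_{j+1,k})\le2\pi(S'_{j+1,k})$, and~\eqref{eq:Sprime} shows that $k\in U_{j+1}$.

\emph{Step 3: conclusion.} Work on the events above, and suppose that at least $2\delta K$ rows are undecided. Steps 1 and 2 give by induction that $|U_j|\ge2\delta K-\lceil\sqrt K\rceil\ge\delta K$ for all $J\le j\le J_1$. Therefore
\[
 \sum_k\ln\frac{\pi(S_{J,k})}{\pi(S_{J_1,k})}=\sum_{J<j\le J_1}\sum_k\ln\frac1{q_{j,k}}
 \ge\lfloor c_1d\rfloor\,\delta K\,\frac{c_0dL}2\ge c_2\delta K^2,
\]
with $c_2>0$ independent of $\varepsilon$. On the other hand, $\pi(S_{J,k})\le e^{-I_J+o(K)}$ on $\mathcal E$, and $\pi(S_{J_1,k})\ge\pi(A_k)=e^{-\Ent K+o(K)}$. The left-hand side is thus at most $\varepsilon K^2+o(K^2)$. This is a contradiction once $\varepsilon<c_2\delta$.
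\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(ii)}
Let $\hat A_k$ maximise
\[
 \pi(a)\exp\Big(\sqrt\gamma\,a\cdot\hat Y-\frac\gamma2\|a\|^2\Big)
\]
over $a\in\mathcal C$, with an arbitrary value if $\mathcal C$ is empty.

If $\tau=0$, choose $\Ent<\ell'<\ell$. By Lemma~\ref{lem:end}, w.h.p.\ $A_k$ is the unique maximiser of $\pi$ on $S_{d,k}$. Lemma~\ref{lem:fit} then gives $\hat A_k=A_k$ w.h.p.

If $\tau>0$, choose $\Ent_\gamma<\ell''<\ell'<\min(\ell,\Ent)$. By Lemma~\ref{lem:fit}, Lemma~\ref{lem:gauss}(i) and~\eqref{eq:aep}, w.h.p.\ $\hat A_k\in S_{d,k}$ and
\[
 \pi_Y(\hat A_k)\ge e^{-o_\Prob(K)}\pi_Y(A_k)\ge e^{-\ell''K}.
\]
At most $e^{\ell''K}$ vectors have $\pi_Y$-mass this large. Apply~\eqref{eq:hash} with $J=d$, given $(A_k,Y)$. The probability that one of these vectors other than $A_k$ lies in $S_{d,k}$ is at most $\Prob(\mathcal E^c)+e^{(\ell''-\ell')K+o(K)}\to0$.

In both cases, the test which rejects when $\hat A_{kl}=1$ has both error probabilities tending to zero.\qed

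\appendix
\section{Proofs of the preliminary bounds}

\subsection{Proof of Proposition~\ref{prop:poly}}
Fix $t_0\le T/2$. For one partial sum, let $X=N_{l,t_0}/\sqrt s$ and $X'=(N_{k,2t_0}-N_{k,t_0})/\sqrt s$. The entries of $\alpha^j$ are at most $\rho^j/K$ for $j\ge1$, so entry by entry
\[
 \alpha\Psi(t)=\alpha\Phi(t)+O(t^{2\nu-1}/K).
\]
By Lemma~\ref{lem:moments}, $N_t-\E N_t=M_t+\int_0^t\alpha\tilde Z_u\dif u$. For $u\le t_0$, the coefficient of $\dif M_{i,u}$ is therefore $\one\{i=l\}+O(t_0^\nu/K)$ in $\sqrt sX$, and $\int_{t_0}^{2t_0}(\alpha\Psi)_{ki}(t-u)\dif t$ in $\sqrt sX'$. The isometry gives
\[
 \operatorname{Cov}(X,X')=\frac{\rho A_{kl}}K\int_0^{t_0}\!\!\int_{t_0}^{2t_0}\Phi(t-u)h_l(u)\dif t\dif u+O(t_0^{2\nu+1}/K).
\]
The double integral is at least $ct_0^{\nu+1}$. For a small fixed $t_0$, there is thus $c'>0$ such that the covariance is at least $3c'/K$ if $A_{kl}=1$, and at most $c'/K$ otherwise.

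By~\eqref{eq:mom} for one trajectory and independence, $X$ and $X'$ have bounded fourth central moments. Their unbiased sample covariance over the $m$ partial sums therefore has variance at most $C/m$. Reject when it exceeds $2c'/K$, and apply Chebyshev's inequality.\qed

\subsection{Proof of Proposition~\ref{prop:every}}
Consider the vectors
\[
 z_i=\alpha_{ki}\big(1,\mu_i,(\alpha\mu)_i,\dots,(\alpha^{D-1}\mu)_i\big)\in\R^{D+1}.
\]
As in the proof of Auerbach's lemma, choose among them a basis $(z_i)_{i\in\mathcal I}$ of their span with maximal volume. Then $|\mathcal I|\le D+1$. For $l\notin\mathcal I$, Cramer's rule gives $z_l=\sum_{i\in\mathcal I}c_iz_i$ with $|c_i|\le1$. Put $y_l=-\alpha_{kl}$, $y_i=c_i\alpha_{ki}$ for $i\in\mathcal I$, and $y_i=0$ otherwise. Let $\alpha'$ be obtained by adding $y$ to row $k$.

Then $\alpha'\ge0$, $\alpha'_{kl}=0$, $y\cdot\one=0$, and $y\cdot\alpha^j\mu=0$ for $j<D$. Also $|y\cdot\alpha^j\mu|\le2$ for every $j$. Hence
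\[
 \|y\|_*\le2\sum_{j\ge D}G_{j+1}(T)\le(C/D)^{\nu D},\qquad\|y\|^2\le(D+2)\max_i\alpha_{ki}^2 ,
\]
and~\eqref{eq:KL} concludes the proof.\qed

\end{document}
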